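# The Evaluation Complexity of the Karcher Mean With and Without Function Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how many evaluations of the objective and its derivatives are needed to compute the weighted Karcher mean of $n\times n$ positive definite matrices lying within distance $r$ of the identity. For fixed $n\ge2$, large $r$ and any accuracy between $e^{-r}$ and $r/10$, the answer is $\Theta(r/\log r)$. The upper bound is attained by an adaptive method that knows $r$ and evaluates only gradients. The lower bound holds for randomized methods that receive exact function values and derivatives, even if the order of the derivatives and the number of points queried in parallel grow polynomially with $r$. Since the condition number is $\mathcal O(r)$, Nesterov-type acceleration is impossible for the Karcher mean in this black-box model. We also prove lower bounds for deterministic methods based on arbitrary averages of the data, and for orthogonally equivariant first-order methods applied to four large matrices with equal weights.

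**Keywords:** Riemannian Optimization; Karcher Mean; Worst-Case Complexity Bounds; Lower Bounds

## 1 Introduction

The Karcher mean [14] is the standard test problem of Riemannian optimization. Let $\mathbb P^n_{++}$ be the manifold of symmetric positive definite matrices, with its affine-invariant distance $d$. The Karcher mean of $A_1,\dots,A_m\in\mathbb P^n_{++}$ is the minimizer $X^*$ of

$$f(X)=\frac12\sum_{i=1}^m w_i\,d(X,A_i)^2,\qquad w_i>0,\quad \sum_{i=1}^m w_i=1.\tag{1}$$

We denote by $\mathcal K(n,r)$ the class of functions (1), with any $m$, such that $d(I,A_i)\le r$ for all $i$.

In a flat space, one gradient step minimizes (1). On $\mathbb P^n_{++}$, the condition number on the ball containing the data is $\mathcal O(r)$, and the gradient method

$$X_{k+1}=\exp_{X_k}(-t_k\operatorname{grad}f(X_k))$$

with a suitable constant stepsize reaches accuracy $\epsilon$ in $\mathcal O(r\log(r/\epsilon))$ iterations [1, 4]. Line searches, quasi-Newton methods and specialized iterations have been used to speed it up [4, 26, 27]. Grapiglia and Stella [11] proposed stepsize rules that use only gradient norms, and found them competitive with the Armijo line search on (1). Their experiments raise two questions. What can function values contribute on this problem? How much can be gained by letting the stepsizes grow?

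Known lower bounds do not answer these questions. Hamilton and Moitra [12] ruled out acceleration in the hyperbolic plane when the oracle is noisy. Criscitiello and Boumal [7] proved an $\Omega(r/\log r)$ bound for deterministic methods with an exact first-order oracle, and Han [13] obtained related bounds for higher-order oracles. Further bounds for general classes of geodesically convex functions appear in [6, 8, 24]. The hard functions in [7] are squared distances modified by compactly supported bumps. That device is unavailable for (1), because a Karcher objective is real analytic and is determined by its derivatives at one point.

As for upper bounds, the guarantees of accelerated Riemannian methods contain a term of order at least $r$ [18]. The curvature-free methods of [9] use the computation of means as a subproblem.

We prove the following results, for $n\ge 2$ and large $r$.

1. An adaptive method without function evaluations, given $r$, approximates $X^*$ to distance $\epsilon$ with $\mathcal O(r/\log r+\log\log(16+1/\epsilon))$ gradient and Hessian evaluations, uniformly in $n$. Gradients alone suffice, at the cost of a factor $\mathcal O(n^2)$ (Theorem 3.4).
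2. Suppose that a randomized method receives, in each round, all derivatives of $f$ of orders $0,\dots,p$ at $Q$ points. Then it needs $\Omega(r/\log(rnpQ))$ rounds to come within distance $r/10$ of $X^*$ (Theorem 4.4).
3. A deterministic method that accesses the data through arbitrary exact scalar averages needs $\Omega(r/\log r)$ averages for the same task (Theorem 4.6).
4. For four equally weighted matrices whose size is at least proportional to the condition number of the problem, no orthogonally equivariant first-order method improves on the gradient method by more than a constant factor in the worst case, when the goal is a fixed reduction of the initial error bound (Theorem 4.7 and Remark 4.8).

Thus, for fixed $n$, function values do not change the order of the worst-case complexity, and the best possible improvement over the $\mathcal O(r)$ bound of the gradient method is a factor $\log r$. The lower bounds do not apply to methods that inspect individual matrices $A_i$.

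The proof of the second result has two parts. We place the data on a curve and show that every linear combination of oracle answers integrates a function with only polynomially many critical points on that curve. Small random weights, placed at every scale, then hide the position of one heavy data point from all such functions.

Section 2 collects the geometric estimates. Section 3 describes and analyzes the method, and Section 4 proves the lower bounds.

## 2 Notation and Basic Estimates

The metric of $\mathbb P^n_{++}$ at $X$ is $\langle U,V\rangle=\operatorname{tr}(X^{-1}UX^{-1}V)$. This is a Hadamard manifold with sectional curvatures in $[-1/2,0]$, and $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$; see [3] for background. Tangent vectors at different points are compared by parallel transport along the geodesic joining them. Constants in $\mathcal O(\cdot)$ are absolute unless stated otherwise, and $r_0$ denotes a sufficiently large absolute constant.

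Let $D_A=\frac12d(\cdot,A)^2$. If $X=GG^T$, identify a tangent vector $U$ at $X$ with $G^{-1}UG^{-T}$, and put $Y=\log(G^{-1}AG^{-T})$. The standard Jacobi field formulas give

$$\operatorname{grad}D_A(X)=-Y,\qquad \operatorname{Hess}D_A(X)=\varphi(\operatorname{ad}_Y),\qquad \varphi(x)=\frac x2\coth\frac x2,\tag{2}$$

where $\operatorname{ad}_YU=YU-UY$.

**Lemma 2.1.** *The eigenvalues of $\operatorname{Hess}D_A(X)$ lie between $1$ and $1+\|Y\|_2\le1+d(X,A)$. For $R\ge2$, this Hessian is $\mathcal O(R\log R)$-Lipschitz on the ball of radius $R$ around $A$.*

*Proof.* The operator $\operatorname{ad}_Y$ is self-adjoint with norm at most $2\|Y\|_2$, and $1\le\varphi(x)\le1+|x|/2$. This gives the first claim.

Along a unit speed geodesic $Ge^{tV}G^T$, the identification defined by $Ge^{tV/2}$ is parallel. Hence $\|\dot Y\|_F\le1+R$ by (2). Moreover,

$$\varphi(x)=1+2\sum_{k\ge1}\Big(1-\frac{a_k^2}{x^2+a_k^2}\Big),\qquad a_k=2\pi k.$$

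For self-adjoint operators $S,T$ of norm at most $2R$,

$$\|a^2(S^2+a^2)^{-1}-a^2(T^2+a^2)^{-1}\|\le\min\{1/a,\,4R/a^2\}\,\|S-T\|.$$

The first bound follows from the resolvent identity for $(a\pm iS)^{-1}$, and the second from that for $(S^2+a^2)^{-1}$. Summing over $k$ gives $\|\varphi(S)-\varphi(T)\|=\mathcal O(\log R)\|S-T\|$, and the second claim follows. □

In particular, every $f\in\mathcal K(n,r)$ is $1$-strongly geodesically convex, so

$$d(X,X^*)\le\|\operatorname{grad}f(X)\|\le\sum_{i=1}^mw_i\,d(X,A_i).\tag{3}$$

If a function $F$ has $M$-Lipschitz Hessian along the geodesic from $X$ to $X^+=\exp_X(s)$, then, with $g=\operatorname{grad}F(X)$ and $H=\operatorname{Hess}F(X)$, integration gives

$$\begin{aligned}F(X^+)&\le F(X)+\langle g,s\rangle+\tfrac12\langle Hs,s\rangle+\tfrac M6\|s\|^3,\\ \|\operatorname{grad}F(X^+)-g-Hs\|&\le\tfrac M2\|s\|^2.\end{aligned}\tag{4}$$

## 3 A Method Without Function Evaluations and Its Complexity

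The method takes gradient steps of length about $\log r$ and corrects each one to an approximate proximal step [10]. The corrections use cubic regularization [2, 20].

Fix $M=C_1r\log r$, with $C_1$ a sufficiently large absolute constant. The procedure $\mathrm{Correct}(F,Y,\theta)$ starts at $X=Y$ and repeats the following operations while $g=\operatorname{grad}F(X)$ has norm larger than $\theta$.

- Form a symmetric operator $B$ with $0\preceq B-\operatorname{Hess}F(X)\preceq\frac12\sqrt{M\theta}\,\mathrm{Id}$.
- Solve $g+Bs+M\|s\|s=0$, and replace $X$ by $\exp_X(s)$.

One may take the exact Hessian for $B$. Alternatively, by (4), one may take $n(n+1)/2$ gradient differences with a sufficiently small increment, symmetrize, and add $\frac14\sqrt{M\theta}\,\mathrm{Id}$. We write $g_k=\operatorname{grad}f(X_k)$.

**Algorithm 1. Corrected Long-Step Gradient Method**

**Step 0.** Given $r\ge r_0$ and $\epsilon>0$, set $\ell=\frac1{10}\log r$, $X_0=I$, $\omega_0=\|g_0\|$ and $k:=0$.

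**Step 1.** If $\omega_k\le r^{9/10}$, return $\mathrm{Correct}(f,X_k,\epsilon)$.

**Step 2.** Set $b_k=\omega_k/\ell$ and compute

$$Y_k=\exp_{X_k}(-g_k/b_k),\qquad X_{k+1}=\mathrm{Correct}(f+b_kD_{X_k},Y_k,1).$$

**Step 3.** If $\|g_{k+1}\|\le\omega_k/2$, set $\omega_{k+1}=\|g_{k+1}\|$. Otherwise keep $\omega_{k+1}=\omega_k$. Increase $k$ by one and return to Step 1.

**Remark 3.1.** *The stepsize $1/b_k$ grows whenever the gradient norm has fallen by a fixed factor. This rule is borrowed from the flexible method of [11].*

We first bound the cost of a correction.

**Lemma 3.2.** *Let $f\in\mathcal K(n,r)$ and $F=f+bD_{\bar X}$, where $\|\operatorname{grad}f(\bar X)\|\le r$ and $\mu:=1+b\in[1,r]$. Suppose that $d(Y,\bar X)\le2r/\mu$, and put $q(X)=3M\|\operatorname{grad}F(X)\|/\mu^2$. Then $\|\operatorname{grad}F(Y)\|\le5r$. Each step of $\mathrm{Correct}(F,Y,\theta)$ either ends the procedure or satisfies $q(X^+)\le q(X)^2$. The number of steps is*

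$$\mathcal O\left(\sqrt{q(Y)}+\log\log\Big(16+\frac{\mu^2}{M\theta}\Big)\right).\tag{5}$$

*Proof.* By (3), $d(\bar X,X^*)\le r$ and $d(I,X^*)\le r$. Hence $d(\bar X,A_i)\le3r$ and

$$\|\operatorname{grad}F(X)\|\le3r+\mu\,d(X,\bar X).$$

This gives the bound at $Y$. By $\mu$-strong convexity, every $X$ with $F(X)\le F(Y)$ is within $10r/\mu$ of $Y$, and so within $12r/\mu$ of $\bar X$. A step from such a point satisfies $\|s\|\le\|g\|/\mu\le15r/\mu$. It therefore stays in the ball of radius $30r/\mu$ around $\bar X$. By Lemma 2.1 and the choice of $C_1$, $\operatorname{Hess}F$ is $M$-Lipschitz on that ball.

Now (4) and the equation for $s$ yield

$$F(X)-F(X^+)\ge\tfrac56M\|s\|^3,$$

$$\|\operatorname{grad}F(X^+)\|\le\tfrac12\sqrt{M\theta}\,\|s\|+\tfrac32M\|s\|^2\le\max\{\theta,3M\|s\|^2\}.$$

The first inequality keeps all iterates in the sublevel set. The second, together with $\|s\|\le\|g\|/\mu$, gives the claim about $q$.

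At a point with gradient norm at most $\gamma$, we have $F-\min F\le\gamma^2/(2\mu)$. Each later step that ends with gradient norm above $\max\{\theta,\gamma/2\}$ decreases $F$ by at least $\frac56M(\gamma/(6M))^{3/2}$. So the gradient norm reaches that threshold within $1+\mathcal O(\sqrt{M\gamma}/\mu)$ steps. Summing over successive halvings, the procedure stops or reaches $q\le1/2$ within $\mathcal O(\sqrt{q(Y)})$ steps. Repeated squaring then gives (5). □

The next lemma shows that most long steps land close to the proximal point. It is an inexact form of the classical telescoping estimate for resolvents [5].

**Lemma 3.3.** *Suppose that Step 2 is executed with $\|g_k\|\le\omega_k\le r$, and that $\|g_{k+1}\|>\omega_k/2$. Put $u_k=-b_k\exp_{X_k}^{-1}(X_{k+1})$. Then $\|u_k\|\le\|g_k\|$ and*

$$\|g_k\|^2-\|g_{k+1}\|^2\ge\|g_k-u_k\|^2+\omega_k\ell/9.\tag{6}$$

*Proof.* The stopping test of the correction says that $\|g_{k+1}-u_k\|\le1$. Strong convexity gives $\langle g_k-g_{k+1},u_k\rangle\ge\|u_k\|^2/b_k$. Therefore

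$$\|g_k\|^2\ge\|u_k\|^2+\|g_k-u_k\|^2+\frac{2\|u_k\|^2}{b_k}-2\|u_k\|,\qquad \|g_{k+1}\|^2\le(\|u_k\|+1)^2.$$

For $r\ge r_0$ we have $\|u_k\|\ge\omega_k/3\ge1$ and $\ell\ge15$. Thus $\|u_k\|^2/b_k$ is at least $4\|u_k\|+1$, and also at least $\omega_k\ell/9$. Both claims follow. □

**Theorem 3.4.** *Let $r\ge r_0$, $\epsilon>0$ and $f\in\mathcal K(n,r)$. Algorithm 1 returns a point $X$ with $d(X,X^*)\le\|\operatorname{grad}f(X)\|\le\epsilon$ after*

$$\mathcal O\left(\frac r{\log r}+\log\log(16+1/\epsilon)\right)$$

*gradient and Hessian evaluations. With gradient differences, it needs $\mathcal O(n^2)$ times as many gradient evaluations and no Hessians.*

*Proof.* By (3), (6) and induction, $\|g_k\|\le\omega_k\le r$. Hence Lemma 3.2 applies to every correction.

Call a *phase* a maximal sequence of executions of Step 2 with the same value $\omega=\omega_k$. Inequality (6) holds at all iterations of a phase except the last. Thus the phase has at most $1+9\omega/\ell$ iterations, and $\sum_k\|g_k-u_k\|^2\le\omega^2$ over its nonfinal iterations. Since $\omega$ is at least halved between phases, there are $\mathcal O(\log r)$ phases and $\mathcal O(r/\log r)$ iterations in total.

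Call an iteration *good* if it is not the last of its phase and $\|g_k-u_k\|\le\omega r^{-2/5}$. Each phase has at most $1+r^{4/5}$ other iterations.

**Case I: good iterations.** The vectors $g_k/b_k$ and $u_k/b_k$ have norm at most $\ell$. By Rauch's comparison theorem, $\exp_{X_k}$ is $e^\ell$-Lipschitz on the ball of radius $\ell$. Hence

$$d(Y_k,X_{k+1})\le e^\ell\|g_k-u_k\|/b_k\le\ell r^{-3/10}.$$

By Lemma 2.1, the gradient of $F=f+b_kD_{X_k}$ is $\mathcal O(r)$-Lipschitz within distance $\ell$ of $X_k$. So $\|\operatorname{grad}F(Y_k)\|=\mathcal O(\ell r^{7/10})$. Since $\mu\ge r^{9/10}/\ell$, we get

$$q(Y_k)=\mathcal O(r^{-1/10}\log^4r)\le r^{-1/16}.$$

Four squarings give $q\le1/r$, which forces the gradient norm below $1$. The correction therefore takes at most four steps.

**Case II: other iterations.** Here $q(Y_k)\le15Mr/\mu^2=\mathcal O(r^{1/5}\log^3r)$. By (5), all these corrections together take $\mathcal O(r^{9/10}\log^{5/2}r)$ steps.

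Finally, the call in Step 1 has $\mu=1$ and starts with $q=\mathcal O(r^{19/10}\log r)$. It takes $\mathcal O(r^{19/20}\sqrt{\log r}+\log\log(16+1/\epsilon))$ steps. Adding the three contributions completes the proof. □

## 4 Lower Complexity Bounds

Let $n\ge2$, $r\ge2$ and $y=3e^{-r/\sqrt2}$. In Sections 4.1 and 4.2 the data lie on the curve

$$A(\xi)=\frac1y\begin{pmatrix}1&\xi\\ \xi&\xi^2+y^2\end{pmatrix}\oplus I_{n-2}.$$

For a finite signed measure $\nu$ on $[0,1]$, put $f_\nu(X)=\int D_{A(\xi)}(X)\,d\nu(\xi)$.

**Lemma 4.1.** *If $\nu$ is a finitely supported probability measure, then $f_\nu\in\mathcal K(n,r)$. If also $\nu(\{\xi\})\ge19/20$, then $d(X^*,A(\xi))\le r/10$. Moreover, for every $X$, the set*

$$\{\xi\in[0,1]:d(X,A(\xi))\le r/5\}$$

*has diameter at most $3e^{-r/2}$.*

*Proof.* For $2\times2$ matrices of determinant one, $d(A,B)=\sqrt2\operatorname{arccosh}(\frac12\operatorname{tr}A^{-1}B)$. Hence $d(I,A(\xi))\le\sqrt2\log(3/y)=r$. The second claim is (3) at $X=A(\xi)$. The same distance formula gives

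$$d(A(\xi),A(\xi'))=2\sqrt2\operatorname{arcsinh}\frac{|\xi-\xi'|}{2y}\ge2\sqrt2\log\frac{|\xi-\xi'|}y.$$

If this distance is at most $2r/5$, then $|\xi-\xi'|\le ye^{r/(5\sqrt2)}\le3e^{-r/2}$. □

### 4.1 Randomized Methods with Derivatives of Any Order

Let $p,Q\ge1$. In each round, a *$(p,Q)$-method* chooses $Q$ points and receives all partial derivatives of $f$ of orders $0,\dots,p$ at these points. Derivatives are taken with respect to the entries of $X$, and they determine the Riemannian derivatives of the same orders. The queries and the output are measurable functions of the previous answers and a random seed.

Each answer on $f_\nu$ has the form $\int g\,d\nu$, with $g(\xi)=\partial_X^\alpha D_{A(\xi)}(X)$. We call $g$ the *test function* of that answer. A method can cluster its queries and combine the answers with huge coefficients. We therefore need a property of the whole linear span of its test functions.

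The next proof counts zeros by means of Wronskians, as in [16, 23]. Averaging over a Galois group keeps the count polynomial. We use the following theorem of Pólya [21]: if the Wronskians $\operatorname{Wr}(u_1,\dots,u_j)$, $j=1,\dots,k$, of smooth real functions have no zeros in an interval, then every nontrivial linear combination of $u_1,\dots,u_k$ has at most $k-1$ zeros there.

**Lemma 4.2.** *There is an absolute constant $C_2$ with the following property. Let $V$ be the span of the test functions of order at most $p$ at points $X_1,\dots,X_J\in\mathbb P^n_{++}$, and let $Z=(2Jnp)^{C_2}$. Then every nonconstant $g\in V$ has at most $Z$ critical points in $\mathbb R$, and $\dim V\le Z$.*

*Proof.* **Step 1: a residue formula.** Let $\chi=\det(sX-A(\xi))$. Its roots in $s$ are positive, and

$$D_{A(\xi)}(X)=\frac1{2\pi i}\oint\frac{\log^2s}2\,\frac{\partial_s\chi}\chi\,ds,$$

where the contour surrounds them in the right half-plane. In particular, every $g\in V$ is real analytic. Differentiation and integration by parts give

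$$\partial_\xi\partial_X^\alpha D_{A(\xi)}(X)=-\frac1{2\pi i}\oint\frac{\log s}s\,\partial_X^\alpha\Big(\frac{\partial_\xi\chi}\chi\Big)ds.$$

By Rellich's theorem [15], the eigenvalues of the symmetric analytic family $X_j^{-1/2}A(\xi)X_j^{-1/2}$ can be labelled as real analytic functions on $\mathbb R$. Let $\Lambda_j$ be the set of distinct functions so obtained, and let $\chi_j$ be $\chi$ at $X=X_j$. Wherever the members of each $\Lambda_j$ take distinct values,

$$g'(\xi)=\sum_{j=1}^J\sum_{\lambda\in\Lambda_j}\operatorname*{Res}_{s=\lambda(\xi)}\big[R_j(s,\xi)\log s\big],\qquad R_j=\frac{P_j}{s\chi_j^{p+1}}.\tag{7}$$

Here $P_j$ is a real polynomial in $(s,\xi)$ of degree $\mathcal O(np)$.

**Step 2: the coefficients are algebraic of bounded order.** Let $\mathbb F$ be the field generated over $\mathbb C(\xi)$ by all these eigenvalues. It is a splitting field. Its Galois group $\mathcal G$ permutes each $\Lambda_j$ and commutes with differentiation.

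For complex $\xi$, all branches of the eigenvalues are $\mathcal O(1+|\xi|^2)$. In growth conditions of this kind the implied constants may depend on the data. Hence

$$\Delta_j=\prod_{\lambda,\lambda^*\in\Lambda_j,\ \lambda\ne\lambda^*}(\lambda-\lambda^*)$$

is a nonzero polynomial of degree at most $2n^2$. Let $\Sigma$ consist of $\infty$ and the zeros of all $\Delta_j$, so that $|\Sigma|\le2Jn^2+1$.

Say that $a\in\mathbb F$ has *order at most $h$* if all branches of its conjugates are holomorphic outside $\Sigma$, are $\mathcal O(|\xi-z|^{-h})$ near each finite $z\in\Sigma$, and are $\mathcal O(|\xi|^h)$ near $\infty$. Sums preserve a common bound on the order, products add the bounds, and differentiation adds at most one.

The functions $\xi$, $\lambda$, $1/\lambda$ and $1/(\lambda-\lambda^*)$, for distinct $\lambda,\lambda^*\in\Lambda_j$, have order at most $2n^2$. For $1/\lambda$ we use $\det A(\xi)=1$, and for $1/(\lambda-\lambda^*)$ we use $\Delta_j$.

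The pole of $R_j$ at $s=\lambda$ has multiplicity at most $n(p+1)$. Each coefficient of its principal part is thus a real linear combination of products of $\mathcal O(np)$ of the functions just listed. So (7) becomes

$$g'=\sum_{j,\lambda}S_{j\lambda}\log\lambda+T_0\quad\text{on }\mathbb R\setminus\Sigma,$$

where $S_{j\lambda},T_0\in\mathbb F$ are real valued and have order $\mathcal O(n^3p)$. Uniqueness of partial fractions gives $\sigma S_{j\lambda}=S_{j,\sigma\lambda}$ and $\sigma T_0=T_0$ for $\sigma\in\mathcal G$. Differentiating, we obtain

$$g^{(k+1)}=\sum_{j,\lambda}S_{j\lambda}^{(k)}\log\lambda+T_k,\qquad T_{k+1}=T_k'+\sum_{j,\lambda}S^{(k)}_{j\lambda}\frac{\lambda'}\lambda.\tag{8}$$

Each $T_k$ is fixed by $\mathcal G$ and has order $\mathcal O(n^3p+k)$.

**Step 3: Wronskians remove the logarithms.** Choose a maximal linearly independent subfamily $S_1,\dots,S_L$ of the $S_{j\lambda}$, so $L\le Jn$. For each $\sigma\in\mathcal G$, the family $\sigma S_1,\dots,\sigma S_L$ is another such subfamily. Put

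$$W_k=\operatorname{Wr}(S_1,\dots,S_k)\quad(k\le L),\qquad W_{L+1}=\operatorname{Wr}(S_1,\dots,S_L,g').$$

By analyticity and independence, none of $W_1,\dots,W_L$ vanishes identically.

By (8), the logarithmic part of the last column of $W_{L+1}$ is, at each point, a combination of the other columns. That column can therefore be replaced by $(T_0,\dots,T_L)^T$. Hence all $W_k$ belong to $\mathbb F$ and have order at most

$$h=\mathcal O\big((L+1)(n^3p+L)\big).$$

Moreover, the $\sigma W_k$ are the successive Wronskians of $\sigma S_1,\dots,\sigma S_L,g'$.

**Step 4: averaging over $\mathcal G$.** If $W_k\not\equiv0$, then $\prod_{\sigma\in\mathcal G}\sigma W_k$ is a nonzero rational function. It has at most $|\mathcal G|h|\Sigma|$ poles, and hence at most that many zeros, counted with multiplicity. So there is a $\sigma$ for which the nonzero functions among the $\sigma W_k$ have at most $(L+1)h|\Sigma|$ zeros in total in $\mathbb R\setminus\Sigma$.

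Remove these zeros and $\Sigma$ from $\mathbb R$. If $W_{L+1}\not\equiv0$, Pólya's theorem shows that $g'$ has at most $L$ zeros in each remaining interval. If $W_{L+1}\equiv0$, then on each such interval $g'$ is a linear combination of $\sigma S_1,\dots,\sigma S_L$, and the same bound holds unless $g'\equiv0$.

A nonconstant $g$ thus has at most $Z_0$ critical points, where $Z_0$ is polynomial in $J,n,p$. If $\dim V>Z_0+2$, we could prescribe $Z_0+1$ critical points for a nonconstant $g\in V$. Hence $\dim V\le Z_0+2$, and it suffices to take a large integer $C_2$. □

The next lemma shows that such a space has very little variation on a typical short interval. We write $\operatorname{osc}_Eg=\sup_Eg-\inf_Eg$.

**Lemma 4.3.** *Let $V$ and $Z$ be as in Lemma 4.2. Divide an interval into $K$ equal cells with endpoints $t_0,\dots,t_K$, and each cell into $K^5$ equal subcells. Put*

$$|g|^2=\sum_{i=1}^K\big(g(t_i)-g(t_{i-1})\big)^2.$$

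*With probability at least $1-2Z^2/K$, a uniformly random subcell $E$ satisfies*

$$\operatorname{osc}_Eg\le K^{-4}|g|\quad\text{for all }g\in V.\tag{9}$$

*Proof.* Choose a basis $\{g_j\}$ of $V$ that is orthogonal for this seminorm, with $|g_j|\in\{0,1\}$. On all but $Z^2$ cells, every $g_j$ is monotone. On such a cell, the total variation of $g_j$ is at most $|g_j|$. In particular, $g_j$ is constant there if $|g_j|=0$.

Conditionally on such a cell, the mean of $\sum_j\operatorname{osc}_Eg_j$ is at most $ZK^{-5}$. By Markov's inequality, this sum exceeds $K^{-4}$ with probability at most $Z/K$. Finally, if $g=\sum_jc_jg_j$, then $|c_j|\le|g|$ whenever $|g_j|=1$. This gives (9). □

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $p,Q\ge1$ and $r\ge r_0$. For every randomized $(p,Q)$-method that uses*

$$1\le N\le\frac{c\,r}{\log(rnpQ)}$$

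*rounds, there is $f\in\mathcal K(n,r)$, with $m\le(rnpQ)^C$ matrices, on which the output $\hat X$ satisfies*

$$\mathbb P\big(d(\hat X,X^*)\le r/10\big)\le1/10.$$

*Proof.* We construct a distribution of instances that does not depend on the method. It then suffices to treat a fixed seed. We may assume that the method is defined on all sequences of answers.

**Step 1: the distribution.** Take $Z$ from Lemma 4.2 with $J=NQ$, and set

$$K=400NZ^2,\qquad w=\frac1{40NK}\ge K^{-2}.$$

Let $\xi$ be uniform in $[0,1)$. For $0\le k\le N$, let $E_k$ be the interval of the form $[jK^{-6k},(j+1)K^{-6k})$, $j\in\mathbb Z$, that contains $\xi$. Let $t_{k,0}<\dots<t_{k,K}$ divide $E_k$ into equal cells, and let $|\cdot|_k$ be the corresponding seminorm from Lemma 4.3. Then $E_{k+1}$ is a uniformly random subcell of $E_k$.

With independent standard Gaussians $\gamma_{k,i}$, independent of $\xi$, define

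$$\beta_k=\sum_{i=1}^K\Big[(w+K^{-3}\gamma_{k,i})\,\delta_{t_{k,i}}+(w-K^{-3}\gamma_{k,i})\,\delta_{t_{k,i-1}}\Big],\qquad \nu=\frac{19}{20}\delta_\xi+\sum_{k=0}^{N-1}\beta_k.$$

Each $\beta_k$ has mass $1/(20N)$, so $\nu$ has mass one. By Chebyshev's inequality, all the displayed coefficients are positive except with probability at most $N/K\le1/400$. We allow signed measures until the last step.

Define also the truncations

$$\nu_k=\sum_{j<k}\beta_j+\Big(1-\frac k{20N}\Big)\delta_{t_{k,0}},\qquad 0\le k\le N.$$

The measure $\nu_k$ depends on $\xi$ only through $E_k$.

Let $\tau_k(\nu)$ be the transcript of the first $k$ rounds on $f_\nu$. Let $e_k$ be the total variation distance between the laws of $(\xi,\tau_k(\nu))$ and $(\xi,\tau_k(\nu_k))$. Clearly $e_0=0$. We will prove

$$e_{k+1}\le e_k+3Z^2/K.\tag{10}$$

**Step 2: the next queries rarely resolve $E_{k+1}$.** Fix $k<N$. Call a space of functions *blind* if $\operatorname{osc}_{E_{k+1}}g\le K^{-4}|g|_k$ for all its elements $g$. Subspaces of a blind space are blind.

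A transcript of $k$ rounds determines the span $V$ of the test functions of rounds $1,\dots,k+1$. In the run on $\nu_k$, this space is independent of $\xi$ given $E_k$. By Lemma 4.3, it fails to be blind with probability at most $2Z^2/K$. In the run on $\nu$, it therefore fails to be blind with probability at most $e_k+2Z^2/K$.

**Step 3: blind queries hardly distinguish $\nu$ from $\nu_{k+1}$.** Condition on $\xi$ and on all $\gamma_{j,i}$ with $j\ne k$. Then $\rho=\nu-\nu_{k+1}$ is a fixed signed measure of mass zero, supported in the closure of $E_{k+1}$. Write $\|\rho\|$ for its total variation norm. For $g$ in a blind space,

$$\Big|\int g\,d\rho\Big|\le\tfrac12\|\rho\|K^{-4}|g|_k.\tag{11}$$

Run the method for $k+1$ rounds on each of $\nu$ and $\nu_{k+1}$. Stop a run just before any round that would make its accumulated span fail to be blind.

Reveal the scalar answers one at a time. Write each new test function as a combination of the earlier ones plus a function $g^\circ$ orthogonal to them for $|\cdot|_k$. Given the past, the new answer is a known number plus the integral of $g^\circ$. The random part of this integral is

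$$K^{-3}\sum_{i=1}^K\gamma_{k,i}\big(g^\circ(t_{k,i})-g^\circ(t_{k,i-1})\big).$$

By orthogonality, it is conditionally Gaussian with mean zero and standard deviation $K^{-3}|g^\circ|_k$, in both runs. For a common past, the two conditional means of the answer differ by $\int g^\circ d\rho$.

If $|g^\circ|_k=0$, the two answers coincide by (11). Otherwise, the conditional Kullback–Leibler divergence is at most $\|\rho\|^2/(8K^2)$. The latter case occurs at most $Z$ times, because $\dim V\le Z$. By the chain rule and Pinsker's inequality, the two stopped transcripts are at total variation distance at most $\sqrt Z\|\rho\|/(4K)$.

Since $\mathbb E\|\rho\|\le2+2NK^{-2}\le3$, the stopped transcripts can be coupled, with the same $\xi$, so that they differ with probability at most $Z/K$. If they agree and the run on $\nu$ is not stopped, the full transcripts of $k+1$ rounds agree. Together with Step 2, this proves (10).

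**Step 4: conclusion.** By (10), $e_N\le3/400$. In the run on $\nu_N$, the output is independent of $\xi$ given $E_N$, which has length $K^{-6N}$. By Lemma 4.1, the run on $\nu$ therefore satisfies

$$\mathbb P\big(d(\hat X,A(\xi))\le r/5\big)\le3e^{-r/2}K^{6N}+3/400.$$

Since $N\le r$, we have $\log K=\mathcal O(\log(rnpQ))$. For small $c$ this gives $K^{6N}\le e^{r/4}$.

Now condition on the positivity of the coefficients, an event of probability at least $399/400$. The probability above remains below $1/10$ for $r\ge r_0$. On this event, $f_\nu\in\mathcal K(n,r)$ has at most $N(K+1)+1$ terms, and $d(X^*,A(\xi))\le r/10$ by Lemma 4.1. So $d(\hat X,X^*)\le r/10$ implies $d(\hat X,A(\xi))\le r/5$. Averaging over the seed and choosing an instance completes the proof. □

Combining Theorems 3.4 and 4.4 gives the exact order of the complexity.

**Corollary 4.5.** *Fix $n\ge2$ and $p\ge1$, and let $e^{-r}\le\epsilon\le r/10$. As $r\to\infty$, the optimal worst-case number of queries needed to approximate $X^*$ to distance $\epsilon$ on $\mathcal K(n,r)$ is $\Theta(r/\log r)$, with constants that may depend on $n$ and $p$. This holds for deterministic methods that use only gradients. It also holds for randomized methods that use all derivatives of orders $0,\dots,p$ and succeed with probability at least $1/2$.*

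### 4.2 Methods Based on Averages of the Data

Some iterations for the Karcher mean use quantities other than derivatives of $f$. Call a deterministic method an *averaging method* if it accesses the data only through exact numbers $\sum_iw_i\psi(A_i)$, for adaptively chosen functions $\psi:\mathbb P^n_{++}\to\mathbb R$. The Richardson iteration [4], the power mean iteration [17] and the majorization–minimization method [27] each use $\mathcal O(n^2)$ such averages per iteration.

The next proof follows the pigeonhole strategy of [7], with mixtures of instances in place of bump functions.

**Theorem 4.6.** *Let $n\ge2$ and $r\ge r_0$. For every averaging method that uses $1\le N\le r/(4\log r)$ averages, there is $f\in\mathcal K(n,r)$ with $m\le2N+1$ on which $d(\hat X,X^*)>r/10$. If the functions $\psi$ are continuous, the weights can instead be taken equal, with no bound claimed on $m$.*

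*Proof.* Start with at least $e^{r/2}/4$ candidates $\xi\in[0,1]$, spaced $4e^{-r/2}$ apart, and give each the measure $\nu_\xi=\delta_\xi$. Put $\eta=1/(40N)$.

Given a query $\psi$, let $v_\xi=\int\psi(A(t))\,d\nu_\xi(t)$. Let $\nu^-$ and $\nu^+$ be candidate measures attaining the smallest and largest values, $v^-$ and $v^+$. Split $[v^-,v^+]$ into $40N$ equal intervals, and keep only the candidates whose values lie in a most populated one, $[a,b]$. Answer $(1-\eta)b+\eta v^-$.

For each remaining candidate, replace $\nu_\xi$ by

$$(1-\eta)\nu_\xi+\eta\big((1-\theta_\xi)\nu^-+\theta_\xi\nu^+\big).$$

Since $0\le(1-\eta)(b-v_\xi)\le\eta(v^+-v^-)$, we can choose $\theta_\xi\in[0,1]$ so that this measure produces the answer just given. It also produces all earlier answers, because each of its components does.

After $N$ queries, every remaining $\nu_\xi$ has at most $2N+1$ atoms and gives $\xi$ mass at least $(1-\eta)^N\ge39/40$. At least $e^{r/2}(40N)^{-N}/4>1$ candidates remain. By Lemma 4.1, one of them has $d(\hat X,A(\xi))>r/5$, and the method fails on its measure.

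For equal weights, start instead from $\frac{39}{40}\delta_\xi$ plus $\frac1{40}$ times Lebesgue measure. The measure selected at the end is then $\frac{19}{20}\delta_\xi+\frac1{20}\pi$, where $\pi$ is a probability measure with full support in $[0,1]$. By the theorem of Seymour and Zaslavsky [22], for such a measure and finitely many continuous functions, there are points $t_1,\dots,t_j$ whose equal-weight averages equal the integrals. Apply this to the $N$ functions $\psi\circ A$. The data consisting of $A(t_1),\dots,A(t_j)$ and $19j$ copies of $A(\xi)$ produce the same answers, and Lemma 4.1 applies again. □

### 4.3 Four Matrices of Large Size

The experiments in [11] use a few large matrices with equal weights. In this regime we obtain a bound without the logarithm, for a narrower class of methods.

Call a first-order method *equivariant* if $X_0=I$ and each $X_{k+1}$ is a function of $(X_j,f(X_j),\operatorname{grad}f(X_j))_{j\le k}$ that commutes with simultaneous conjugation by orthogonal matrices. Every trial point counts as an iterate. This covers the methods of [11], Armijo line searches, and momentum methods built from exponential maps, parallel transport and inner products. The construction is modelled on Nesterov's tridiagonal example [19].

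**Theorem 4.7.** *Let $R\ge24$ and $n\ge R$. There are $A_1,\dots,A_4\in\mathbb P^n_{++}$ with $\|\log A_i\|_2\le5R$ such that, for equal weights, $\|\operatorname{grad}f(I)\|=R/2$ and every equivariant first-order method satisfies*

$$d(X_k,X^*)>R/16\quad\text{for all }k\le R/12-1.$$

*Proof.* Denote the coordinate vectors by $\mathbf e_0,\dots,\mathbf e_{n-1}$. Let $q$ be the largest odd integer not exceeding $n-2$, and let $\Pi$ be the orthogonal projection onto the span of $\mathbf e_0,\dots,\mathbf e_q$. For $1\le l\le q$, put $a_l=\mathbf e_{l-1}-2\mathbf e_l$ and $z_l=\mathbf e_{l-1}-\mathbf e_l$. Define $A_i=e^{RH_i}$, where

$$\begin{aligned}H_1&=\sum_{l\text{ odd}}a_la_l^T-\Pi,& H_2&=\sum_{l\text{ even}}a_la_l^T,\\ H_3&=-2\sum_{l\text{ odd}}z_lz_l^T,& H_4&=-2\sum_{l\text{ even}}z_lz_l^T-\mathbf e_q\mathbf e_q^T.\end{aligned}$$

Each $H_i$ is block diagonal with consecutive blocks of size at most two, and $\|H_i\|_2\le5$. Direct addition gives $\sum_iH_i=-2\mathbf e_0\mathbf e_0^T$. Hence $\operatorname{grad}f(I)=\frac R2\mathbf e_0\mathbf e_0^T$.

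Let $\mathcal S_k$ be the set of symmetric matrices $X'\oplus cI_{n-k}$ with $X'$ of size $k$. Take a positive definite $X\in\mathcal S_k$. For each $i$, the matrices $X$ and $A_i$ are both block diagonal for a split after $k$ or $k+1$ coordinates. So the rows of $\operatorname{grad}f(X)$ with index at least $k+1$ agree with those of

$$c(\log c)I-\frac{cR}4\sum_iH_i.$$

Thus $\operatorname{grad}f(X)\in\mathcal S_{k+1}$. The set $\mathcal S_k$ consists exactly of the symmetric matrices fixed by conjugation with $I_k\oplus O(n-k)$. Equivariance and induction therefore give $X_k\in\mathcal S_k$.

Now let $v=\sum_{l=0}^q2^{-l}\mathbf e_l$, which is orthogonal to every $a_l$. Then $v^TA_1v=e^{-R}\|v\|^2$, and $v^TA_iv\le\|v\|^2$ for $i\ge2$. Evaluate the equation $\sum_i\log\big((X^*)^{-1/2}A_i(X^*)^{-1/2}\big)=0$ at the unit vector parallel to $(X^*)^{1/2}v$. Jensen's inequality gives, as in [25],

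$$v^TX^*v\le\prod_{i=1}^4(v^TA_iv)^{1/4}\le\tfrac43e^{-R/4}.$$

Also $X^*\mathbf e_{n-1}=\mathbf e_{n-1}$, since all $A_i$ fix this vector and the mean of block diagonal matrices is computed blockwise.

Suppose that $k\le R/12-1$ and $d(X_k,X^*)\le R/16$, where $X_k=X'\oplus cI_{n-k}$. Then $e^{-R/16}X^*\preceq X_k\preceq e^{R/16}X^*$. The last coordinate gives $c\ge e^{-R/16}$. Since $k\le q$,

$$e^{-R/16}4^{-k}\le v^TX_kv\le\tfrac43e^{R/16-R/4}.$$

This forces $k\log4\ge R/8-\log(4/3)$, a contradiction. □

**Remark 4.8.** *This order is attained by the gradient method on all data with $\|\log A_i\|_2\le5R$ and $\|\operatorname{grad}f(I)\|\le R/2$. By Lemma 2.1, the Hessian has eigenvalues in $[1,1+6R]$ within distance $R$ of $I$. With stepsize $t=1/(1+6R)$, integrating the Hessian along a step gives $\|g_{k+1}\|\le(1-t)\|g_k\|$. The whole path thus has length at most $R/2$, and by (3) accuracy $R/16$ is reached in $\mathcal O(R)$ iterations.*

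## 5 Conclusions

For matrices of fixed size within distance $r$ of the identity, computing the weighted Karcher mean takes $\Theta(r/\log r)$ black-box evaluations, for accuracies between $e^{-r}$ and $r/10$. A deterministic method that evaluates only gradients attains this order. Function values, higher derivatives, randomization and polynomially many parallel queries do not improve it. Negative curvature therefore obstructs acceleration already for the Karcher mean of $2\times2$ matrices.

Algorithm 1 serves to identify the order of the complexity. The constant $r_0$ in its analysis is very large, and we make no claim about its practical performance. We do not know whether Theorem 4.4 holds with equal weights, or whether the dependence on $n$ can be removed from its logarithm.

## References

[1] B. Afsari, R. Tron, R. Vidal: On the convergence of gradient descent for finding the Riemannian center of mass. SIAM Journal on Control and Optimization 51, 2230–2260 (2013)

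[2] N. Agarwal, N. Boumal, B. Bullins, C. Cartis: Adaptive regularization with cubics on manifolds. Mathematical Programming 188, 85–134 (2021)

[3] R. Bhatia: Positive Definite Matrices. Princeton University Press (2007)

[4] D.A. Bini, B. Iannazzo: Computing the Karcher mean of symmetric positive definite matrices. Linear Algebra and its Applications 438, 1700–1710 (2013)

[5] H. Brézis, P.-L. Lions: Produits infinis de résolvantes. Israel Journal of Mathematics 29, 329–345 (1978)

[6] C. Criscitiello: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)

[7] C. Criscitiello, N. Boumal: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. Conference on Learning Theory (2022)

[8] C. Criscitiello, N. Boumal: Curvature and complexity: Better lower bounds for geodesically convex optimization. Conference on Learning Theory (2023)

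[9] C. Criscitiello, J. Kim: Horospherically convex optimization on Hadamard manifolds. Part I: Analysis and algorithms. arXiv:2505.16970 (2025)

[10] O.P. Ferreira, P.R. Oliveira: Proximal point algorithm on Riemannian manifolds. Optimization 51, 257–270 (2002)

[11] G.N. Grapiglia, G.F.D. Stella: An adaptive Riemannian gradient method without function evaluations. Preprint, April 2022

[12] L. Hamilton, A. Moitra: A no-go theorem for robust acceleration in the hyperbolic plane. Advances in Neural Information Processing Systems 34 (2021)

[13] A. Han: The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719 (2026)

[14] H. Karcher: Riemannian center of mass and mollifier smoothing. Communications on Pure and Applied Mathematics 30, 509–541 (1977)

[15] T. Kato: Perturbation Theory for Linear Operators. Springer (1966)

[16] P. Koiran, N. Portier, S. Tavenas: A Wronskian approach to the real τ-conjecture. Journal of Symbolic Computation 68, 195–214 (2015)

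[17] Y. Lim, M. Pálfia: Matrix power means and the Karcher mean. Journal of Functional Analysis 262, 1498–1514 (2012)

[18] D. Martínez-Rubio, C. Roux, C. Criscitiello, S. Pokutta: Accelerated methods for Riemannian min-max optimization ensuring bounded geometric penalties. arXiv:2305.16186 (2023)

[19] Yu. Nesterov: Introductory Lectures on Convex Optimization. Kluwer (2004)

[20] Yu. Nesterov, B.T. Polyak: Cubic regularization of Newton method and its global performance. Mathematical Programming 108, 177–205 (2006)

[21] G. Pólya: On the mean-value theorem corresponding to a given linear homogeneous differential equation. Transactions of the American Mathematical Society 24, 312–324 (1922)

[22] P.D. Seymour, T. Zaslavsky: Averaging sets: A generalization of mean values and spherical designs. Advances in Mathematics 52, 213–240 (1984)

[23] M. Voorhoeve, A.J. van der Poorten: Wronskian determinants and the zeros of certain functions. Indagationes Mathematicae 37, 417–424 (1975)

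[24] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin: Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184 (2026)

[25] T. Yamazaki: An elementary proof of arithmetic–geometric mean inequality of the weighted Riemannian mean of positive definite matrices. Linear Algebra and its Applications 438, 1564–1569 (2013)

[26] X. Yuan, W. Huang, P.-A. Absil, K.A. Gallivan: Computing the matrix geometric mean: Riemannian versus Euclidean conditioning, implementation techniques, and a Riemannian BFGS method. Numerical Linear Algebra with Applications 27, e2321 (2020)

[27] T. Zhang: A majorization-minimization algorithm for computing the Karcher mean of positive definite matrices. SIAM Journal on Matrix Analysis and Applications 38, 387–400 (2017)
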